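# Each Tier of Districts Costs One Logarithm: Sampling-Based Estimation of the Margin of Victory

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a $d$-tier election, voters decide districts by majority, districts decide regions, and so on up to a single winner. We determine how the number of tiers affects the sample complexity of estimating the margin of victory within an $\varepsilon$ fraction of the population. For two candidates, balanced populations and every fixed $d$, the answer is $\frac{1}{\varepsilon^2}\log^{d-1}\frac1\varepsilon\log\frac1\delta$, up to powers of $\log\log\frac1\varepsilon$, where $\delta$ is the error probability. The lower bound holds for all adaptive algorithms. The previous upper bound for two tiers was of order $\varepsilon^{-6}$. When the number of tiers is unbounded, the complexity remains polynomial in $1/\varepsilon$, but its exponent is strictly larger than 2.

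## 1 Introduction

The margin of victory (MOV) of an election is the least number of votes that must be altered to change the winner. It tells a pollster how safe a prediction is, and an auditor how much error the result can survive. In a single district with $N$ voters, estimating it within $\varepsilon N$ takes $\Theta(\varepsilon^{-2}\log\frac1\delta)$ samples [6].

Dey, Kar and Sanyal [5] studied this task for district-based elections. They gave an algorithm using $O(\varepsilon^{-6}\log\frac1{\varepsilon\delta}\log\frac1\delta)$ samples, for two candidates and districts at most a constant times larger than average.

Districting can be repeated. A federation may count regions, each of which counts its districts. We ask what each further tier costs, and show that it costs one factor of $\log\frac1\varepsilon$.

### 1.1 Our Contribution

We study the following extension of the problem in [5].

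**Definition 1** ($(\varepsilon,\delta)$-MOV-Additive with $d$ tiers). The input is a two-candidate $d$-tier election $E$ with $N$ voters. The output must lie within $\varepsilon N$ of $\mathrm{MOV}(E)$ with probability at least $1-\delta$.

Our algorithms make the population assumption of [5] at every tier. Our results are as follows.

1. For fixed $d$, we give an algorithm with sample complexity $\varepsilon^{-2}\log^{d-1}\frac1\varepsilon\,(\log\log\frac1\varepsilon)^{O(d)}\log\frac1\delta$ [Theorem 1].
2. Every algorithm needs $\Omega(\varepsilon^{-2}\log^{d-1}\frac1\varepsilon\log\frac1\delta)$ samples. This holds even when populations are equal and one candidate wins every district comfortably [Theorem 2].
3. With no bound on $d$, the dependence on $\varepsilon$ lies between $\varepsilon^{-2-c}$ and $\varepsilon^{-O(1)}$ for an absolute constant $c>0$ [Theorem 3].

Direct recursion of multilevel Monte Carlo loses two logarithms per tier, because removing the bias of an estimate costs two. Our main algorithmic point is that these two can be counted from the tier *below*. The margin of a region splits into a smooth part and a remainder that involves only a thin slice of quantiles. The remainder is about as cheap to estimate as the margin of a single subregion.

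### 1.2 Related Work

Bhattacharyya and Dey [2] studied winner prediction in one district. De, Kar and Sanyal [4] recently improved the prediction bounds of [5] to $\varepsilon^{-2}$ times logarithmic factors. Their result concerns the winner of a two-tier election rather than its margin. Hierarchical majority systems are discussed in [3]. Our problem is also an instance of estimating the distance to satisfying a read-once formula. For monotone gates of bounded arity, Fischer, Goldhirsh and Lachish [7] do this with $\exp(\mathrm{poly}(1/\varepsilon))$ queries.

The closest techniques come from nested simulation. A two-tier margin is essentially a conditional value-at-risk, which Giles and Haji-Ali [9] estimate at cost $O(\varepsilon^{-2})$ under density assumptions. The recent paper [14] studies adaptive estimation of nested expectations through unbiased estimates of functions of a conditional mean. Lemma 4 and our case $d=2$ are close to that line of work; our main contribution is the exponent for all $d$. For repeatedly nested Lipschitz expectations of fixed depth, Syed and Wang [13] obtain cost $\varepsilon^{-2-\eta}$ for every $\eta>0$.

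We use multilevel telescoping [8], its randomized form [12], mixed differences [10], and a line search modelled on [1]. The lower bound isolates one child at a time, as Lee and Valiant [11] do for mixtures of coins.

## 2 Preliminaries

A *$d$-tier election* is a rooted tree whose $N$ leaves, all at depth $d$, vote for A or B. The internal nodes are *units*, and each has at least three children. A unit goes to the candidate who wins a majority of its children, with ties awarded to a candidate fixed in advance. The *tier* of a unit is its height, and units of tier 1 are *districts*.

Let $n_v$ be the population of $v$. The election is *$\kappa$-balanced* if, whenever $v$ has $k$ children, each has population at most $\kappa n_v/k$. An algorithm knows the tree and may adaptively ask for the vote of any voter, at the cost of one sample. Our algorithms need only uniformly random voters from chosen districts.

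Let $M_v$ be the least number of alterations that make B win $v$, and put $\mu_v=M_v/n_v$. If B needs $r$ children of $v$, then $M_v$ is the sum of the $r$ smallest values $M_u$ among the children. The margin $\mathrm{MOV}(E)$ is $M_{\rm root}$ plus its analogue for A, one of the two being zero. So it suffices to estimate $\mu_{\rm root}$.

In the algorithms, $\varepsilon=2^{-L}$ with $L$ at least a large constant. The notation $O^*$ hides **only powers of $\log L$** and constants depending on $d$ and $\kappa$.

**Definition 2.** Let $x$ be a quantity determined by the votes.

- $x$ has *order $p$* if, for every $L$, it can be estimated within $\varepsilon$ with probability $2/3$ from $O^*(L^p)/\varepsilon^2$ samples.
- $x$ has a *probe of order $p$* if, for every $L$, an expected $O^*(L^p)$ samples produce a random variable $X$ with $|\mathbb EX-x|=O(\varepsilon)$ and $\mathbb EX^2=O(1)$.
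- A *$(w,\beta)$-estimate* of $x$ is a random variable $\hat x$ with $\mathbb E[(\hat x-x)^2;\,|\hat x-x|>w]\le\beta w^2$.

A $(w,\beta)$-estimate errs by more than $w$ with probability at most $\beta$. Estimates of quantities in $[0,1]$ are clipped to $[0,1]$; probes are not clipped.

Besides Hoeffding's inequality and amplification by medians, we use three standard inequalities.

- *Doob:* a martingale satisfies $\mathbb E\max_{i\le n}S_i^2\le4\mathbb ES_n^2$.
- *Efron–Stein:* a function $T$ of independent variables satisfies $\operatorname{Var}T\le\sum_i\mathbb E\operatorname{Var}(T\mid\text{all but the }i\text{th})$.
- *Bretagnolle–Huber:* $P(\mathcal E)+P'(\overline{\mathcal E})\ge\frac12e^{-\mathrm{KL}(P\|P')}$ for every event $\mathcal E$.

The next three lemmas are also standard.

**Lemma 1.** Suppose that for every $t\in[w/2,1]$, a quantity $x\in[-1,1]$ can be estimated within $t$ with probability $2/3$ from $\Gamma/t^2$ samples. Then $O(\Gamma w^{-2}\log\frac2\beta)$ samples give a $(w,\beta)$-estimate.

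*Proof.* For $i=0,1,\dots$, use medians to find an interval $I_i$ of length $2^iw$ that misses $x$ with probability at most $\beta8^{-i-2}$. Once $2^iw\ge2$, end the list with $[-1,1]$. The costs sum to the stated bound.

Return a point of $\bigcap_{i\ge i_0}I_i$, where $i_0$ is the least index for which this set is nonempty. The error exceeds $2^iw$ with probability at most $\beta8^{-i-1}$, and $\sum_i4^{i+1}w^2\beta8^{-i-1}\le\beta w^2$. ∎

**Lemma 2.** Let $\Delta_1,\dots,\Delta_K$ satisfy $\mathbb E\Delta_i^2\le v_i$ for known $v_i>0$. Suppose a copy of $\Delta_i$ costs $\Gamma/v_i$ samples. Then an expected $K^2\Gamma$ samples produce a variable with mean $\sum_i\mathbb E\Delta_i$ and variance at most 1.

*Proof.* For each $i$, add a $\mathrm{Poisson}(Kv_i)$ number of independent copies of $\Delta_i$ and divide by $Kv_i$. The result has mean $\mathbb E\Delta_i$, variance at most $1/K$ and expected cost $K\Gamma$. Sum over $i$. ∎

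**Lemma 3.** Let $f_\lambda=\min(Z,\lambda)-\min(Z',\lambda)$, and let $\bar f_\lambda$ be its average over $n$ independent copies of $(Z,Z')$. Then
$$\mathbb E\sup_\lambda(\bar f_\lambda-\mathbb Ef_\lambda)^2\le16\,\mathbb E(Z-Z')^2/n .$$

*Proof.* Let $W$ be uniform between $Z$ and $Z'$. Given $(Z,Z')$, the variable $(Z-Z')\mathbf 1[W\le\lambda]$ has mean $f_\lambda$. By Jensen's inequality it suffices to treat this variable. Symmetrizing with random signs costs a factor 4. After sorting the copies by $W$, we have the maximal partial sum of a martingale, and Doob's inequality costs another factor 4. ∎

## 3 Estimating MOV with a Fixed Number of Tiers

We prove the following statement by induction on $p$.

> $(\mathrm H_p)$ For units $v$ of tier $p+1$, the quantity $\mu_v$ has order $p$ and has a probe of order $p+1$.

Fix a unit $v$ with $k$ children, of which B needs $r$. Put $\theta=r/k\in[\frac12,\frac34]$. For each child $u$, let $x_u=kM_u/(\kappa n_v)\in[0,1]$. This is $\mu_u$ times a known factor of at most 1, so it inherits the order and the probe of $\mu_u$.

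Let $F$ and $Q$ be the distribution function and the quantile function of $x_u$ for a uniformly random child. Define
$$G(\beta)=\int_0^\beta Q=\int_0^1(\beta-F)_+=\max_{\lambda\in[0,1]}\big\{\mathbb E\min(x_u,\lambda)-(1-\beta)\lambda\big\}.\tag{1}$$
The last equality holds because the expression in braces is $\int_0^\lambda(\beta-F)$. We have $\mu_v=\kappa G(\theta)$.

### 3.1 Algorithm for a truncated margin

Let $x\in[0,1]$ have order $p$ and a probe $X$, and fix $\lambda\in[0,1]$. We build a probe for $(x-\lambda)_+$.

A *step at level $j$* estimates $x$ within $2^{-j}/4$ with probability $0.99$. Its value is $+1$ if the estimate is at least $\lambda+\frac34 2^{-j}$, and $-1$ otherwise. *Test $j$* adds up independent steps. It rejects as soon as the sum is negative, and accepts if it survives $L$ steps.

**Algorithm 1**

1. Draw an integer $J^*\ge0$ with $\Pr(J^*\ge j)=4^{-j}$.
2. Run tests $0,1,\dots,\min(J^*,L)$ until one accepts.
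3. If test $j$ accepts, return the sum of $4^j$ fresh copies of $X-\lambda$. If none accepts, return 0.

**Lemma 4.** If $x$ has order $p$ and a probe of order $p+1$, then $(x-\lambda)_+$ and $\min(x,\lambda)$ have probes of order $p+1$, uniformly in $\lambda$.

*Proof.* Put $b=x-\lambda$. If $b\ge2^{-j}$, test $j$ rejects with probability at most $1/99$, by gambler's ruin. If $b<2^{-j-1}$, it survives $n$ steps with probability at most $2^n(0.01)^{n/2}=5^{-n}$.

Imagine running all tests $0,\dots,L$. Let $J$ be the first that accepts, with $J=\infty$ if none does. The output has mean $(b+O(\varepsilon))\Pr(J\le L)$. Since $4^j\varepsilon^2\le1$ for $j\le L$, its second moment is $O(1+\mathbb E[4^Jb^2;J\le L])$.

If $b\le0$, then $\Pr(J\le L)\le(L+1)5^{-L}$. The bias is therefore $O(\varepsilon)$ and the second moment is $O(1)$.

If $b>0$, let $j_0\ge0$ be least with $2^{-j_0}\le b$. Each test from $j_0$ onward rejects with probability at most $1/99$. Hence $\mathbb E[4^Jb^2;J\le L]=O(1)$ and $b\Pr(J=\infty)\le\varepsilon$, which gives the same conclusions.

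Test $j$ is run with probability $4^{-j}\Pr(J\ge j)$, and each of its steps costs $4^jO^*(L^p)$. It takes $O(1)$ expected steps when $b<2^{-j-1}$. The other tests take at most $L$ steps each, and their values of $\Pr(J\ge j)$ sum to $O(1)$. So the tests cost $O^*(L^{p+1})$ in expectation. At most one copy of $X$ is used in expectation.

Finally, $\min(x,\lambda)=x-(x-\lambda)_+$. ∎

### 3.2 Algorithm for the margin of a unit

Let $\Lambda(\lambda)=\mathbb E\min(x_u,\lambda)-(1-\theta)\lambda$. This function is concave and 1-Lipschitz, with maximum $G(\theta)$.

**Algorithm 2**

1. Set $[a,b]=[0,1]$.
2. Set $t=1$ and $\lambda_i=a+i(b-a)/4$ for $i=1,2,3$.
3. Compute estimates $e_i$ of $\Lambda(\lambda_i)$, each within $t$ with probability $1-L^{-3}$.
4. If $e_1<e_2-3t$, set $a=\lambda_1$ and go to 2. If $e_3<e_2-3t$, set $b=\lambda_3$ and go to 2.
5. If $t>\varepsilon$, halve $t$ and go to 3. Otherwise return $e_2$.

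**Lemma 5.** If the $x_u$ have order $p$ and probes of order $p+1$, then $G(\theta)$ has order $p+1$.

*Proof.* Apply Lemma 4 to a random child, increasing $L$ by a constant so that the bias is at most $\varepsilon/2$. A median of means then carries out step 3 with $O^*(L^{p+1})/t^2$ expected samples.

Assume all estimates are accurate, and put $g=G(\theta)-\Lambda$. A cut at $\lambda_3$ implies $\Lambda(\lambda_3)<\Lambda(\lambda_2)-t$. So it discards no maximizer, and convexity of $g$ gives
$$\varepsilon<g(\lambda_3)\le\tfrac34g(b).$$
The symmetric statement holds for a cut at $\lambda_1$.

If there is no cut at precision $t$, then $\Lambda(\lambda_1),\Lambda(\lambda_3)\ge\Lambda(\lambda_2)-5t$. Concavity gives $g(\lambda_2)\le10t$ and $g(\lambda_1),g(\lambda_3)\le15t$. In particular, the output errs by at most $11\varepsilon$.

An interval examined at precision $t$ is either the last one, or is cut at a point where $\varepsilon<g\le30t$. On each side these values decrease geometrically. So only $O(i+1)$ intervals are examined at precision $2^i\varepsilon$.

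There are thus $O(L^2)$ estimates before termination or the first inaccurate estimate, and all are accurate with probability $1-O(1/L)$. Their expected cost is
$$\sum_i(i+1)4^{-i}\,O^*(L^{p+1})/\varepsilon^2=O^*(L^{p+1})/\varepsilon^2 .$$
Abort at a large constant times this cost, and rescale $\varepsilon$. ∎

### 3.3 Algorithm for a thin slice

Put $h=L^{-3}$. We show that increments of $G$ near $\theta$ can be estimated without the extra logarithm of Lemma 5.

**Lemma 6.** Let the $x_u$ have order $p$, and let $t\in[\varepsilon,1]$. With probability $2/3$, using $O^*(L^p)/t^2$ samples, we can estimate $G(\beta)-G(\theta)$ within $O(t)$ simultaneously for all $\beta$ with $|\beta-\theta|\le h$.

*Proof.* If $t\ge h$, return 0. Otherwise put $s=t/h$.

**Locating the slice.** Given a target $\beta_0$, we maintain an interval $[l,l']$ with $F(l)<\beta_0+h$ and $F(l')>\beta_0-h$, starting from $[-1,1]$. Let $c$ be its midpoint and put $w=(l'-l)/6$.

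Draw $O(h^{-2}\log L)$ random children and take a $(w,h/4)$-estimate of each. Let $f$ be the fraction of estimates that are at most $c$. With probability $1-L^{-2}$,
$$F(c-w)-h<f<F(c+w)+h .$$
Set $l=c-w$ if $f\le\beta_0$, and set $l'=c+w$ otherwise. This preserves the invariant and multiplies the length by $2/3$. Stop when the length is at most $s$. There are $O(L)$ iterations, and their costs form a geometric series with sum $O^*(L^p)/(hs)^2=O^*(L^p)/t^2$.

Let $a$ be the final right endpoint for $\beta_0=\theta-2h$. Let $b$ be the final left endpoint for $\beta_0=\theta+2h$. Then
$$a-s\le Q\le b+s\ \text{ on }[\theta-h,\theta+h],\qquad\Pr(a<x_u<b)\le6h.\tag{2}$$
If $b-a\le3s$, return $(\beta-\theta)a$, which errs by at most $4hs=4t$.

**Measuring the slice.** Otherwise let $y_u$ be $x_u$ clipped to $[a,b]$. By (2), clipping changes the required increments by at most $hs=t$. By (1), it therefore suffices to estimate $\mathbb E\min(y_u,\lambda)$ within $O(t)$, uniformly in $\lambda$.

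Put $w_j=2^{-j}(b-a)/3$, and let $J\le L$ be the last index with $w_J\ge s$. From a $(w_j,h)$-estimate $\hat x$ of $x_u$, define
$$Z_j=\begin{cases}a&\text{if }\hat x\le a+w_j,\\ b&\text{if }\hat x\ge b-w_j,\\ \hat x&\text{otherwise.}\end{cases}$$
We always have $|Z_j-y_u|\le w_j+|\hat x-x_u|$. Moreover, $Z_j=y_u$ exactly when $x_u\notin(a,b)$ and $|\hat x-x_u|\le w_j$ both hold, and possibly in other cases too. So (2) gives, for a random child,
$$\mathbb E|Z_j-y_u|=O(hw_j),\qquad\mathbb E(Z_j-y_u)^2=O(hw_j^2).$$
Replacing $y_u$ by $Z_J$ thus costs $O(hs)=O(t)$.

Set $Z_{-1}=a$. We estimate each difference $\mathbb E[\min(Z_j,\lambda)-\min(Z_{j-1},\lambda)]$ by Lemma 3, computing both variables of a pair on the same child.

- For $j=0$, use $\lceil w_0^2/t^2\rceil$ pairs. The expected uniform error is $O(t)$.
- For $1\le j\le J$, use $\lceil L^2hw_j^2/t^2\rceil$ pairs. The expected uniform error is $O(t/L)$.

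Since $w_j\ge t/h$, the ceilings at most double these counts. The total cost is $O^*(L^p)(1+L^3h)/t^2=O^*(L^p)/t^2$. Markov's inequality completes the proof. ∎

### 3.4 Removing the bias

**Lemma 7.** If the $x_u$ have order $p$, then $G(\theta)$ has a probe of order $p+2$.

*Proof.* For a list of $m$ numbers, let $Y$ be the sum of the $r_m=\lceil\theta m\rceil$ smallest, divided by $m$. Let $\Theta_m$ be the $r_m$th smallest of $m-1$ independent uniform variables on $[0,1]$, with $\Theta_m=1$ if $r_m=m$.

Suppose the list consists of independent draws with any quantile function $Q'$. Writing them as $Q'(U_1),\dots,Q'(U_m)$ with uniform $U_i$, symmetry gives
$$\mathbb EY=\mathbb E\int_0^{\Theta_m}Q'.\tag{3}$$
The variable $\Theta_m$ has mean $r_m/m$ and variance $O(1/m)$, so $\mathbb E|\Theta_m-\theta|=O(m^{-1/2})$. Let $n$ be a power of two in $[L^8,2L^8)$. Hoeffding's inequality gives $\Pr(|\Theta_n-\theta|>h)\le2e^{-\Omega(L^2)}\le\varepsilon$. We split
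$$G(\theta)=\mathbb EG(\Theta_n)+R .$$

**The remainder.** Integrating the estimates of Lemma 6 against the law of $\Theta_n$ estimates $R$ within $O(t)$, for any $t\ge\varepsilon$. Lemma 1 then gives estimates $R_1,\dots,R_L$, where $R_j$ has mean squared error $O(4^{-j})$ and cost $4^jO^*(L^p)$.

Set $R_0=0$. The differences $R_j-R_{j-1}$ have second moments $O(4^{-j})$, and their means sum to $R+O(\varepsilon)$.

**The smooth part.** For $0\le i\le\log_2n$, draw $m=2^i$ random children. Let $Y_{i,\infty}$ be the statistic $Y$ of their true values. Let $Y_{i,j}$ be the statistic $Y$ of independent $(2^{-j},1/n)$-estimates of those values. For $j=0$ all estimates are 0. Put $Y_{-1,j}=0$, and for $1\le j\le L$ define
$$\Delta_{ij}=(Y_{i,j}-Y_{i,j-1})-(Y_{i-1,j}-Y_{i-1,j-1}).$$
A copy of $\Delta_{ij}$ costs $2^i4^jO^*(L^p)$. The means telescope to $\mathbb EY_{\log_2n,L}$, which is $\mathbb EG(\Theta_n)+O(\varepsilon)$ by (3).

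We claim that $\mathbb E\Delta_{ij}^2=O(2^{-i}4^{-j})$. Write $w=2^{-j}$. It suffices to find, for each $j\ge0$, a number $\tau_j\in[-w,w]$ that does not depend on $i$ and satisfies
$$\mathbb E(Y_{i,j}-Y_{i,\infty}-\tau_j)^2=O(w^2/m).\tag{4}$$

For the analysis, replace every estimate that errs by more than $w$ with the true value. This changes $Y_{i,j}$ by at most the average of the removed errors, whose second moment is at most $w^2/n$. We now have $m$ independent pairs $(x,x')$ of true and estimated values with $|x-x'|\le w$. The quantile function $Q'$ of $x'$ therefore satisfies $|Q'-Q|\le w$.

Let $T$ be the statistic of the values $x'$ minus that of the values $x$, and put $\tau_j=\int_0^\theta(Q'-Q)$. By (3),
$$|\mathbb ET-\tau_j|\le w\,\mathbb E|\Theta_m-\theta|=O(w/\sqrt m).$$

If all pairs but one are fixed, then $T$ is a constant plus $(\min(x',q')-\min(x,q))/m$. Here $q$ and $q'$ are the $r_m$th smallest of the other true and estimated values, and both are $+\infty$ if $r_m=m$. Corresponding order statistics differ by at most $w$, so this term has absolute value at most $w/m$. Efron–Stein gives $\operatorname{Var}T\le w^2/m$, which proves (4).

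**Combining the parts.** Apply Lemma 2 to all the differences $R_j-R_{j-1}$ and $\Delta_{ij}$. There are $K=O(L\log L)$ of them, and $\Gamma=O^*(L^p)$. The result has mean $G(\theta)+O(\varepsilon)$, variance at most 1 and expected cost $O^*(L^{p+2})$. ∎

**Theorem 1.** For fixed $d$ and $\kappa$, $(\varepsilon,\delta)$-MOV-Additive for $\kappa$-balanced $d$-tier elections can be solved with sample complexity
$$O\!\left(\frac1{\varepsilon^2}\,\log^{d-1}\frac1\varepsilon\,\Big(\log\log\frac1\varepsilon\Big)^{O(d)}\log\frac1\delta\right).$$

*Proof.* In a district, $\mu_v=(x-(1-\theta))_+$, where $x$ is the vote share of A. The share has order 0, and one random vote is a probe for it. Hence $\mu_v$ has order 0, and Lemma 4 gives $(\mathrm H_0)$.

Lemmas 5 and 7 show that $(\mathrm H_p)$ implies $(\mathrm H_{p+1})$. Each step loses a bounded power of $\log L$. So $\mu_{\rm root}$ has order $d-1$. Take the median of $O(\log\frac1\delta)$ runs, and repeat with the candidates exchanged. ∎

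### 3.5 Optimality

We work on the complete $k$-ary tree, with $k$ odd and large. Each tier will hide a parameter in the spread of its children's margins, divided among $K$ scales. Every scale contributes equally to the change in the margin, but a sample is informative about only a bounded number of scales on average.

A *family* on a unit is a set of distributions $P_z$, $z\in[-1,1]$, of its votes, of the following form. Under $P_z$ the children are independent with a common law $C_z$. This law is affine in $z$ and satisfies $\frac12C_0\le C_z\le\frac32C_0$.

Fix a deterministic algorithm. Let $\omega$ be the votes it has seen, and let $\omega_u$ be those inside child $u$. Write $P_z(\omega)$ for the probability that the votes agree with $\omega$. Put
$$\sigma_u=\frac{C_1(\omega_u)}{C_0(\omega_u)}-1\in[-\tfrac12,\tfrac12],\qquad S=\sum_u\sigma_u,\qquad V=\sum_u\sigma_u^2 .$$
The likelihood ratio $\rho_z=P_z(\omega)/P_0(\omega)=\prod_u(1+z\sigma_u)$ satisfies
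$$e^{zS-z^2V}\le\rho_z\le e^{zS}.\tag{5}$$

Under $P_0$, the ratio $\rho_z$ is a martingale along the run for every $z$. So are its coefficients $S$ and $(S^2-V)/2$. At termination, therefore, $\mathbb E_0S=0$ and $\mathbb E_0S^2=\mathbb E_0V$.

Let $\bar P_t=(P_t+P_{-t})/2$. Summing over final transcripts, define
$$D_t=\sum_\omega\frac{(\bar P_t(\omega)-P_0(\omega))^2}{\bar P_t(\omega)+P_0(\omega)} .$$

**Lemma 8.** $\displaystyle\sum_{t\in\{1,1/2,1/4,\dots\}}D_t/t^2\le67\,\mathbb E_0V$.

*Proof.* Let $S_*$ be the maximum of $|S|$ during the run, and put $H=S_*^2+V$. Doob's inequality gives $\mathbb E_0H\le5\mathbb E_0V$. Fix $t$ and let $\mathcal E$ be the event $S_*>1/t$.

One sample changes $S$ by at most 1. So when $|S|$ first exceeds $1/t$, inequality (5) gives $\bar P_t/P_0\le\cosh2<4$. Hence $\bar P_t(\mathcal E)\le4P_0(\mathcal E)$, and transcripts in $\mathcal E$ contribute at most $5P_0(\mathcal E)$ to $D_t$. On $\mathcal E$ we also have $t^2H>1$.

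Outside $\mathcal E$, inequality (5) gives
$$1-t^2V\le\bar P_t/P_0\le\cosh(tS)\le1+t^2S^2\le2 .$$
So there $|\bar P_t/P_0-1|\le\min(1,t^2H)$. Altogether, $D_t\le5\,\mathbb E_0\min(1,t^4H^2)$.

Summing two geometric series gives $\sum_t\min(t^{-2},t^2H^2)\le\frac83H$. The lemma follows because $5\cdot\frac83\cdot5<67$. ∎

A family has *information rate* $I$ if $\mathbb E_0V\le I\,\mathbb E_0q$ for every algorithm, where $q$ is the number of samples taken. It has *slope* $s>0$ if there is a constant $m>s$ such that, under each $P_z$, the quantity $\mu_v$ tends to $m+sz$ in probability as $k\to\infty$.

**Lemma 9.** Let $K\ge1$ and $\tau=2^{1-K}$. A family with slope $s$ and information rate $I$ yields a family one tier higher with slope $s\tau/8$ and information rate $17\tau^2I/K$.

*Proof.* Generate each child independently as follows. Choose $t$ uniformly from the $K$ values $1,\frac12,\dots,\tau$. Then choose
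$$y=0\ \text{ with probability }\tfrac12\Big(1+\frac{z\tau}{2t}\Big),\qquad y=\pm t\ \text{ with probability }\tfrac14\Big(1-\frac{z\tau}{2t}\Big)\text{ each}.$$
Draw the child's votes from $P_y$. The resulting law $C'_z$ is affine in $z$ and lies between $\frac12C'_0$ and $\frac32C'_0$.

**Slope.** The new value of $\mu$ is $1/k$ times the sum of the $(k+1)/2$ smallest values among the children. Replacing each child's value by $m+sy$ changes this by $o(1)$ in expectation. Each sign of $y$ has probability at most $3/8$, so the median of $y$ is 0. By the law of large numbers, the limit is
$$\frac m2+s\,\mathbb E[y;\,y<0]=\frac m2-\frac s{4K}\sum_tt+\frac{s\tau}8\,z .$$
This is at least $(m-s)/2>0$ for every $z\in[-1,1]$.

**Information rate.** We have
$$C'_0=\frac1K\sum_t\frac{P_0+\bar P_t}2,\qquad C'_1-C'_0=\frac1K\sum_t\frac\tau{4t}(P_0-\bar P_t).$$
Fix a child $u$ and all votes outside it. An algorithm for the new unit becomes an algorithm for $u$, taking $q_u$ samples there. By Cauchy–Schwarz, Lemma 8 and $P_0\le2C'_0$,
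$$\mathbb E_{C'_0}\sigma_u^2=\sum_{\omega_u}\frac{(C'_1-C'_0)^2}{C'_0}\le\frac{\tau^2}{8K}\sum_t\frac{D_t}{t^2}\le\frac{67\tau^2I}{8K}\,\mathbb E_{P_0}q_u\le\frac{17\tau^2I}K\,\mathbb E_{C'_0}q_u .$$
Average over the outside votes, which are independent of $u$, and sum over $u$. ∎

**Theorem 2.** Let $d,K\ge1$ be integers with $24\varepsilon\le2^{-(K+2)(d-1)}$, and let $\delta<1/8$. For all sufficiently large odd $k$, every algorithm for $(\varepsilon,\delta)$-MOV-Additive on the complete $k$-ary tree of depth $d$ needs at least
$$\frac1{144\,\varepsilon^2}\Big(\frac K{1088}\Big)^{d-1}\ln\frac1{8\delta}$$
samples. For fixed $d$ and small $\varepsilon,\delta$, this gives $\Omega(\varepsilon^{-2}\log^{d-1}\frac1\varepsilon\log\frac1\delta)$.

*Proof.* In a district, let each voter independently choose A with probability $\frac34+\frac z8$. This family has slope $1/8$ and information rate $1/4$. Applying Lemma 9 $d-1$ times gives a family with
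$$s=\tfrac18\,2^{-(K+2)(d-1)},\qquad\frac{s^2}I=\frac1{16}\Big(\frac K{1088}\Big)^{d-1}.$$
With probability $1-o(1)$, A receives more than $60\%$ of the votes in every district, and then $\mathrm{MOV}(E)=\mu_{\rm root}N$.

Put $z=3\varepsilon/s\le1$. The limiting relative margins under $P_0$ and $P_z$ differ by $3\varepsilon$. For large $k$, a correct algorithm therefore distinguishes the two laws with error at most $2\delta$ under each. By Bretagnolle–Huber, the divergence between its two transcript distributions is at least $\ln\frac1{8\delta}$.

On the other hand, (5) bounds this divergence by
$$-\mathbb E_0\ln\rho_z\le z^2\,\mathbb E_0V\le z^2I\,\mathbb E_0q .$$
For a randomized algorithm, include its coins in the transcript and average over them. Comparing the two bounds gives the first claim. For the second, when $d\ge2$, take $K$ as large as allowed. ∎

## 4 Generalizations

### 4.1 When the number of tiers is unbounded

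**Theorem 3.** Consider $\kappa$-balanced elections with any number of tiers, and small $\varepsilon,\delta$. The sample complexity of $(\varepsilon,\delta)$-MOV-Additive is at least $\Omega(\varepsilon^{-2-1/2178}\log\frac1\delta)$ and at most $\varepsilon^{-O(\log2\kappa)}\log\frac1\delta$.

*Proof.* For the lower bound, apply Theorem 2 with $K=2176$ and $d-1=\lfloor\frac1{2178}\log_2\frac1{24\varepsilon}\rfloor$.

For the upper bound, $M_v\le\frac34\sum_uM_u$ implies $\mu_{\rm root}\le(3/4)^d$. So we may return 0 unless $d=O(\log\frac1\varepsilon)$.

Suppose that, for every $w\le1$, each $x_u$ can be estimated with root mean squared error $w$ from $\Gamma/w^3$ samples. For individual voters this holds with $\Gamma=1$. Let $Z_j$ be such an estimate for a random child at $w_j=2^{-j}$, with $Z_0=0$.

Given $t=2^{-J}$, estimate $\mathbb E[\min(Z_j,\lambda)-\min(Z_{j-1},\lambda)]$ from $\lceil(w_j/t)^{5/2}\rceil$ pairs, for $1\le j\le J$. By Lemma 3 and (1), this estimates $G(\theta)$ with root mean squared error
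$$t+\sum_jO\big(t\,(t/w_j)^{1/4}\big)=O(t),$$
at cost $O(\Gamma/t^3)$. The constants here are absolute. Each tier thus multiplies $\Gamma$ by $O(\kappa^3)$, and medians give the stated bound. ∎

### 4.2 When the error is multiplicative

As in [5], an additive estimator yields a multiplicative one.

**Corollary 1.** Fix $d$ and $\kappa$, and let $\mathrm{MOV}(E)=\gamma N$ be unknown. With probability $1-\delta$, it can be estimated within a factor $1\pm\varepsilon$ from an expected $(\varepsilon\gamma)^{-2}\log^{d-1+o(1)}\frac1{\varepsilon\gamma}\log\frac1\delta$ samples.

*Proof.* For $i=1,2,\dots$, estimate $\gamma$ by Theorem 1 with error $2^{-i}$ and failure probability $\delta/(20i^2)$. Return the first estimate that is at least $(1+1/\varepsilon)2^{-i}$. If all estimates are accurate, then $2^{-i}\le\varepsilon\gamma$ at that stage.

Once $(2+1/\varepsilon)2^{-i}\le\gamma$, each stage stops with probability at least $19/20$. Going $j$ stages further multiplies the cost by at most $4^j\,\mathrm{poly}(j)$. So the expected cost is within a constant factor of the cost of the first such stage. ∎

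## 5 Conclusion and Future Work

For balanced two-candidate elections with $d$ tiers, the exponent of $\log\frac1\varepsilon$ in the cost of estimating the margin is exactly $d-1$. Our bounds still differ by a factor $(\log\log\frac1\varepsilon)^{O(d)}$, and we do not know whether it is needed. It is also open whether the exponent stays the same with more candidates or unbalanced populations. Finally, the exact exponent of $1/\varepsilon$ for an unbounded number of tiers remains to be found.
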